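# Counting Supports: Entropy Limits of Message-Passing Compressed Sensing using Boltzmann Machine Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann machine priors have been observed to carry approximate message passing (AMP) to the oracle line $M=K$, and past it. In this work, we determine how rich a signal class can be if vanishing error is required at such measurement rates. We consider i.i.d. Gaussian sensing matrices, $M$ and $K$ proportional to $N\to\infty$, small positive noise, and all algorithms which multiply by the matrix a bounded number of times. For i.i.d. zero-mean Gaussian on-support values, we compute the largest support entropy with which $M=K$ can be approached. It is at most half a nat per non-zero, and tends to this value as $K/N\to0$. In the same limit, at fixed $M/K>1$, each further measurement buys $\frac12\ln\ln(N/K)$ nats to leading order, and we find the constant term as well. For $M<K$, we obtain the exact limit on the information content of signals with a Gauss-Bernoulli histogram. Each bound is matched by AMP with a restricted Boltzmann machine prior and blockwise inference.

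## I. Introduction

Compressed sensing (CS) asks for a signal of dimension $N$ with $K$ non-zero entries, given $M$ linear observations. When the entries are independent and the non-zero values are continuously distributed, $M\approx K$ observations are necessary and sufficient for vanishing error [1]. With an i.i.d. sensing matrix and a factorized Gauss-Bernoulli prior, approximate message passing (AMP) [2] stops short of this line. Spatial coupling closes the gap [3], [4], but requires control of the matrix.

The alternative is a more structured signal. The transition of AMP is governed by the quality of its denoiser [5], [6], and it tends to $M=K$ for block-sparse signals as the blocks grow [5]. In [7], a binary restricted Boltzmann machine (RBM) trained on supports brought AMP close to $M=K$ on handwritten digits. Tramel, Manoel, Caltagirone, Gabrié and Krzakala [8] then modeled values and support jointly with a generalized RBM (GRBM), and reported accurate reconstructions for $M<K$. They propose informative priors as a substitute for matrix design. This raises the question of how informative a prior has to be.

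The closest quantitative results come from coding theory. The area under a minimum mean-square-error (MMSE) curve measures information [9]–[11], and [12] maximizes the rate of a power-constrained code under MMSE constraints. In [13], AMP is shown to reach capacity in a coded linear system, provided that state evolution holds and that the code matches a prescribed MMSE curve. Half a nat per observation also appears in [14], as the low-noise limit of the AMP threshold for sparse superposition codes, whose non-zero values are fixed. We borrow the area and matching ideas from these works.

In this work, we answer the question for i.i.d. Gaussian matrices and algorithms which use a bounded number of matrix products, with no restriction on the rest of their computation. Suppose first that the non-zero values are i.i.d. zero-mean Gaussian. At $M=K$, we give the largest admissible support entropy for every $K/N$ (Theorem 1). For $M=rK$ with fixed $r\ge1$, letting $N\to\infty$ and then $K/N\to0$, the largest entropy per non-zero is
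$$
\frac12+\frac{r-1}{2}\Big(\ln\ln\frac NK+c_0\Big)-\frac r2\ln r+o(1),\qquad c_0\approx3.94
$$
(Theorem 2). An unrestricted support has about $\ln(eN/K)$ nats per non-zero, so a prior must remove almost all of this entropy. For $r>1$, the area argument alone overestimates the leading term by a factor of three, and a second obstruction is needed.

For $M<K$, we allow arbitrary dependence among the values. We show that one sequence of GRBMs is the richest recoverable signal class with a Gauss-Bernoulli histogram, at all resolutions simultaneously (Theorem 3).

Our RBMs are designed rather than trained. Their inner inference approximates exact posterior means on blocks, in place of the Thouless-Anderson-Palmer (TAP) iteration of [8].

## II. Background

We observe
$$
\mathbf y=\mathbf F\mathbf x+\mathbf w,\qquad F_{mi}\overset{\rm iid}{\sim}\mathcal N(0,1/N),\quad \mathbf w\sim\mathcal N(0,\Delta\mathbf I),\tag{1}
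$$
where $M=\lfloor\alpha N\rfloor$ and $\mathbf x,\mathbf F,\mathbf w$ are independent. A *$T$-product algorithm* knows the prior and $\mathbf y$. It adaptively requests $T$ products $\mathbf F\mathbf v$ or $\mathbf F^{\mathsf T}\mathbf u$, and returns $\hat{\mathbf x}$. Its steps are arbitrary measurable, possibly randomized, maps. This includes any fixed number of outer iterations of [8], with any inner loop and damping, after the usual replacement of $F_{mi}^2$ by its mean.

For a sequence of priors indexed by $N$, the rate $\alpha$ is *achievable* if, for every $\varepsilon>0$, there are $\Delta>0$ and $T$, independent of $N$, and $T$-product algorithms with
$$
\mathbb P\big(\|\hat{\mathbf x}-\mathbf x\|^2\le\varepsilon N\big)\to1 .
$$
The *threshold* is the infimum of the achievable rates. Every rate above it is achievable, since rows can be discarded.

**Priors.** A *support prior* has $x_i=S_iG_i$. The support $\mathbf S\in\{0,1\}^N$ has an arbitrary law, with density $\rho_N=\frac1N\sum_i\mathbb ES_i\to\rho\in(0,1)$. The $G_i$ are independent of $\mathbf S$, and are i.i.d. copies of a variable $G$ which has a density and satisfies $\mathbb EG^2=1$. We define
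$$
h^*(\rho,\alpha)=\sup\ \limsup_{N\to\infty} H(\mathbf S)/N,
$$
where the supremum is over sequences of support priors with threshold at most $\alpha$. Entropies are in nats, and $h_b$ is the binary entropy function.

A GRBM [8] is the law of $\mathbf x$ under a joint distribution proportional to
$$
e^{\mathbf x^{\mathsf T}\mathbf W\mathbf h}\prod_iP_i(dx_i)\prod_\mu P_\mu(dh_\mu),
$$
where each unit has its own distribution. A *binary RBM support prior* draws $\mathbf S$ from such a model with all units in $\{0,1\}$.

**Denoising.** Let $\mathbf Y_s=s\mathbf x+\mathbf B_s$, where $\mathbf B$ is an independent Brownian motion. The endpoint $\mathbf Y_s$ is sufficient for the path up to time $s$. Write
$$
E_N(s)=\tfrac1N\mathbb E\|\mathbf x-\mathbb E[\mathbf x|\mathbf Y_s]\|^2,\qquad I_N(s)=\tfrac1NI(\mathbf x;\mathbf Y_s).
$$
The function $E_N$ is continuous and non-increasing, and by [9],
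$$
I_N(s)=\frac12\int_0^sE_N(t)\,dt.\tag{2}
$$
For the scalar $SG$ with $S\sim{\rm Bernoulli}(p)$, we denote the MMSE by $m_p(s)$. The excess error caused by not knowing $S$ is
$$
g_p(s)=m_p(s)-p\,m_1(s)\ge0.
$$

**State evolution.** We use the following special case of [15, Thm. 1 and Sec. 7]. Let $\mathbf x$ consist of i.i.d. copies of $X\in\mathbb R^n$, with $n$ fixed and $\mathbb E\|X\|^2<\infty$. Let Lipschitz maps $\eta_t:\mathbb R^n\to\mathbb R^n$ act blockwise. Starting from $\mathbf a^0=0$, AMP iterates
$$
\mathbf r^t=\mathbf y-\mathbf F\mathbf a^t+b_t\mathbf r^{t-1},\qquad \mathbf a^{t+1}=\eta_t\big(\mathbf a^t+\alpha^{-1}\mathbf F^{\mathsf T}\mathbf r^t\big).\tag{3}
$$
Then $\|\mathbf a^t-\mathbf x\|^2/N\to\epsilon_t$ in probability, where $\epsilon_0=\mathbb E\|X\|^2/n$ and
$$
\epsilon_{t+1}=\tfrac1n\mathbb E\|\eta_t(X+\sigma_tZ)-X\|^2,\qquad\sigma_t^2=(\Delta+\epsilon_t)/\alpha.\tag{4}
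$$
Here $Z$ is standard Gaussian, $b_0=0$, and $b_{t+1}=(\alpha n)^{-1}\mathbb E\operatorname{div}\eta_t(X+\sigma_tZ)$.

## III. Entropy Bound for an Arbitrary Prior

The recursion (4) can pass the signal-to-noise ratio $s$ only if the MMSE there is at most $\alpha/s$. For i.i.d. priors, this obstruction applies to all Lipschitz first-order methods [16], [17]. We need it for correlated priors, so we adapt the orthogonalization argument of [17].

**Lemma 1.** *If $\|\mathbf x\|^2/N$ is uniformly integrable and $\alpha$ is achievable, then $\limsup_NE_N(s)\le\alpha/s$ for all $s>0$.*

*Proof.* Fix $s$, and take a successful algorithm for $\varepsilon=\alpha/s$. We will simulate it from the path $\mathbf Y_{[0,s]}$ and $O(\ln N)$ nats of side information.

*Step 1: the law of the answers.* Set
$$
\boldsymbol\Gamma=\sqrt N\mathbf F,\qquad\tilde{\boldsymbol\Gamma}=[\boldsymbol\Gamma,\mathbf w/\sqrt\Delta],\qquad\tilde{\mathbf x}=(\mathbf x/\sqrt N,\sqrt\Delta),
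$$
so that $\mathbf y=\tilde{\boldsymbol\Gamma}\tilde{\mathbf x}$. We may assume that the queries on each side are orthonormal. Let $\mathcal V\subset\mathbb R^N\subset\mathbb R^{N+1}$ and $\mathcal U\subset\mathbb R^M$ be their current spans. With $c_{\mathbf v}=\mathbf v^{\mathsf T}\mathbf x/\sqrt N$, define
$$
\mathbf q=P_{\mathcal V}^\perp\tilde{\mathbf x},\qquad d=\|\mathbf q\|^2\ge\Delta,\qquad
\mathbf z=P_{\mathcal U}^\perp\tilde{\boldsymbol\Gamma}\mathbf q=P_{\mathcal U}^\perp\Big(\mathbf y-\sum_{\mathbf v}c_{\mathbf v}\boldsymbol\Gamma\mathbf v\Big),
$$
where the sum is over past queries.

Given $\mathbf x$, the past reveals exactly the action of $\tilde{\boldsymbol\Gamma}$ on $\mathcal V+\mathbb R\mathbf q$ and that of $\tilde{\boldsymbol\Gamma}^{\mathsf T}$ on $\mathcal U$. Indeed, the last coordinate of $\tilde{\boldsymbol\Gamma}^{\mathsf T}\mathbf u$ is determined by the others and by $\mathbf u^{\mathsf T}\mathbf y$. The complementary block of $\tilde{\boldsymbol\Gamma}$ remains standard Gaussian, as in the conditioning method of [18].

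Thus, given $\mathbf x$, we start from $\mathbf y\sim\mathcal N(0,d\mathbf I)$. The new part of the answer to a query $\mathbf v$ is
$$
P_{\mathcal U}^\perp\boldsymbol\Gamma\mathbf v=(c_{\mathbf v}/d)\,\mathbf z+\sqrt{d'/d}\;P_{\mathcal U}^\perp\boldsymbol\xi,\qquad d'=d-c_{\mathbf v}^2,\tag{5}
$$
with $\boldsymbol\xi$ a fresh standard Gaussian vector. The new part of the answer to a query $\mathbf u$ is
$$
P_{\mathcal V}^\perp\boldsymbol\Gamma^{\mathsf T}\mathbf u=P_{\mathcal V}^\perp\big(\beta\mathbf x/\sqrt N+\boldsymbol\xi\big),\qquad\beta=\mathbf u^{\mathsf T}\mathbf z/d,\tag{6}
$$
where $\boldsymbol\xi$ is standard Gaussian except that its variance along $P_{\mathcal V}^\perp\mathbf x$ is $\Delta/d$.

*Step 2: a conserved quantity.* Let $\tau=\frac1N\sum\beta^2$, summed over past queries. A step (6) preserves both $d$ and $N\tau+\|\mathbf z/d\|^2$. A step (5) adds to $\mathbf z/d$ a fresh Gaussian vector on $\mathcal U^\perp$ of variance $1/d'-1/d$ per coordinate. By induction, $N\tau+\|\mathbf z/d\|^2=M/d+o_P(N)$. At every step, therefore,
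$$
\tau\le\alpha/d+o_P(1).\tag{7}
$$

*Step 3: two changes of law.* First make $\boldsymbol\xi$ in (6) fully standard. The likelihood ratio of the new law to the old is a product of at most $T$ factors $\sqrt{\Delta/d}\,e^{\zeta^2(d/\Delta-1)/2}$, where each $\zeta$ is standard Gaussian under the new law. Since $d\le\Delta+\|\mathbf x\|^2/N$, this ratio is tight under the new law. Events of vanishing probability therefore still have vanishing probability.

Next, round every $c_{\mathbf v}$, $d$ and $d'$ up to a multiple of $1/N$ wherever it is used to generate $\mathbf y$ or an answer, including inside $\mathbf z$ and $\beta$. The vectors $\mathbf x$, $\mathbf y$ and the answers have norm $O_P(\sqrt N)$. Hence each conditional mean moves by $O_P(N^{-1/2})$ in norm, and each variance by a factor $1+O_P(1/N)$. The conditional relative entropy of each step is $O_P(1/N)$, so the joint law changes by $o(1)$ in total variation.

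Under the final law the algorithm still succeeds. Also, (7) holds with $\tau$ computed from the rounded $\beta$'s.

*Step 4: simulation.* Let a genie supply the rounded scalars. Then $\mathbf y$ and (5) can be generated from private randomness $\omega$. By the strong Markov property, (6) can be generated by projecting
$$
\frac{\sqrt N}{\beta}\big(\mathbf Y_{\tau+\beta^2/N}-\mathbf Y_\tau\big),
$$
or from $\omega$ if $\beta=0$.

If this would take $\tau$ beyond $s$, stop and output $\sqrt N\sum c_{\mathbf v}\mathbf v$ with the rounded coefficients. Its error per coordinate is $d-\Delta+o(1)$. Applying (7) to the unstopped run bounds this by $\alpha/s+o_P(1)$. If no stop occurs, output $\hat{\mathbf x}$.

Finally, project the output onto a ball of radius $C_N\sqrt N$, with $C_N\to\infty$ slowly. By uniform integrability, the result $\check{\mathbf x}$ satisfies $\mathbb E\|\check{\mathbf x}-\mathbf x\|^2/N\le\alpha/s+o(1)$. It is a function of $R=(\mathbf Y_{[0,s]},\omega)$ and of the list $J$ of scalars supplied before stopping. Letting the genie abort on the negligible event $\|\mathbf x\|>N$, we have $H(J)=O(T\ln N)$.

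*Step 5: removing the genie.* For $s'>s$, the noise in $\mathbf Y'=\mathbf Y_{s'}-\mathbf Y_s$ is independent of $(\mathbf x,R,J)$. Using (2) on both ends,
$$
\tfrac N2(s'-s)E_N(s')\le I(\mathbf x;\mathbf Y'|R)\le H(J)+I(\mathbf x;\mathbf Y'|R,J)\le H(J)+\tfrac{s'-s}2\,\mathbb E\|\check{\mathbf x}-\mathbf x\|^2 .
$$
Thus $\limsup_N E_N(s')\le\alpha/s$ whenever $s<s'$. Let $s\uparrow s'$. ∎

For a support prior, subtract from (2) its version conditioned on $\mathbf S$, and let $s\to\infty$. Since $\mathbf x$ determines $\mathbf S$, we obtain the area identity
$$
\frac{H(\mathbf S)}N=\frac12\int_0^\infty\big[E_N(s)-\rho_Nm_1(s)\big]ds.\tag{8}
$$
In particular, $\int_0^\infty g_p=2h_b(p)$.

Coordinatewise estimation shows that the integrand in (8) is at most $g_{\rho_N}$. As $g_p$ is concave in $p$ and $g_0=0$, it is eventually dominated by the integrable function $(2/\rho)g_{\rho/2}$. Lemma 1 and Fatou's lemma now give
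$$
h^*(\rho,\alpha)\le\frac12\int_0^\infty\big[\min\{m_\rho(s),\alpha/s\}-\rho\,m_1(s)\big]ds.\tag{9}
$$

## IV. Implementation by Boltzmann Machines

We divide the coordinates into groups and place an error-correcting code on each. The groups become decodable one after another, each just before AMP would stall.

A *block family* is a sequence of priors $Q_k$ on $\mathbb R^{n_k}$ with bounded second moment per coordinate. It *realizes* a bounded function $e$ if, for all rational $s>0$, its MMSE and mutual information per coordinate satisfy
$$
\limsup_kE_{Q_k}(s)\le e(s),\qquad\liminf_kI_{Q_k}(s)\ge\frac12\int_0^se .
$$
Concatenating independent blocks realizes convex combinations.

In fixed dimension, $E_Q(s)$ is upper semicontinuous in the Wasserstein distance $W_2$, because bounded continuous estimators suffice. Also $I_Q(s)$, being a relative entropy, is lower semicontinuous. Sufficiently small $W_2$ perturbations of the $Q_k$ therefore realize the same function.

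The building block is the familiar behavior of a good code [11], [19].

**Lemma 2.** *Let $(U,X)$ be jointly distributed, with $U$ finite-valued and $\mathbb EX^2<\infty$, and let $\tau\ge0$. There are codes of length $n\to\infty$, with rate tending to $I(U;Y_\tau)$ and constant composition tending to the law of $U$, with the following property. Draw a uniform codeword $\mathbf u$, and draw the $x_i$ independently from the laws of $X$ given $U=u_i$. The resulting family realizes*
$$
e(s)=\begin{cases}\operatorname{mmse}(X|Y_s),&s\le\tau,\\ \operatorname{mmse}(X|Y_s,U),&s>\tau.\end{cases}
$$

*Proof.* Apply the constant-composition channel coding theorem [20] to increasingly fine quantizations of $Y_\tau$. It gives codes of this rate and composition whose decoding error from $\mathbf Y_\tau$ vanishes. By Fano's inequality, $H(\mathbf u|\mathbf Y_\tau)=o(n)$.

For $s\le\tau$, coordinatewise estimation gives the MMSE bound. For $\tau\le s<s'$, (2) gives
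$$
\frac12\int_s^{s'}\big[E_n(t)-E_n(t|\mathbf u)\big]dt\le\frac1nH(\mathbf u|\mathbf Y_\tau)\to0,
$$
where $E_n(t|\mathbf u)$, the MMSE given the codeword, tends to $\operatorname{mmse}(X|Y_t,U)$. Monotonicity, followed by $s\uparrow s'$, gives the MMSE bound at $s'$.

For $s\ge\tau$, the chain rule gives $I_n(s)\to I(U;Y_\tau)+I(X;Y_s|U)=\frac12\int_0^se$. For $s<\tau$, use $I_n(s)=I_n(\tau)-\frac12\int_s^\tau E_n$ and the MMSE bound. ∎

**Lemma 3.** *Suppose that a block family realizes $e$, with $e(s)\le\alpha/s$ for all $s$. Form $\mathbf x\in\mathbb R^N$ from independent blocks of law $Q_{k(N)}$, padded with fewer than $n_{k(N)}$ zeros. If $k(N)\to\infty$ slowly enough, AMP achieves every rate above $\alpha$.*

*Proof.* By monotonicity, $\limsup_kE_{Q_k}(s)\le\alpha/s$ for all real $s>0$. Fix $\alpha'>\alpha$, $\varepsilon>0$ and $q\in(\alpha/\alpha',1)$. Let $\bar\epsilon_0$ bound the second moments per coordinate, and put $\bar\epsilon_{t+1}=q(\Delta+\bar\epsilon_t)$. Choose $\Delta$ and $T$ such that $\bar\epsilon_T<\varepsilon$.

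For large $k$ and all $t<T$, we have $E_{Q_k}\big(\alpha'/(\Delta+\bar\epsilon_t)\big)<\bar\epsilon_{t+1}$. Posterior means can be approximated in $L^2$ by Lipschitz maps. We can thus choose the $\eta_t$ inductively so that (4), at rate $\alpha'$, gives $\epsilon_t\le\bar\epsilon_t$. Hence AMP succeeds as $N\to\infty$ for each large fixed $k$. Diagonalize over rational $\alpha'$ and $\varepsilon$. ∎

**Proposition 1.** *Let $\theta:(0,\infty)\to[0,1]$ be non-increasing, and suppose that*
$$
\rho\,m_1(s)+\theta(s)g_\rho(s)\le\alpha/s\quad\text{for all }s>0.\tag{10}
$$
*Then there are binary RBM support priors with $N^{1+o(1)}$ hidden units, density tending to $\rho$, and $H(\mathbf S)/N\to\frac12\int_0^\infty\theta g_\rho$, on which AMP achieves every rate above $\alpha$.*

*Proof.* Approximate $\theta$ from below, almost everywhere, by step functions $\sum_j\lambda_j1\{s\le\tau_j\}$. Here $\tau_j\ge0$, and the $\lambda_j$ are finitely many positive rationals with sum one.

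On a fraction $\lambda_j$ of the coordinates, use Lemma 2 with $U=S\sim{\rm Bernoulli}(\rho)$, $X=SG$ and $\tau=\tau_j$. This group realizes $\rho m_1+1\{s\le\tau_j\}g_\rho$, and its limiting entropy per coordinate is $I(S;Y_{\tau_j})=\frac12\int_0^{\tau_j}g_\rho$. A diagonal family therefore realizes the left side of (10), with the stated entropy and density.

Any law on $\{0,1\}^n$ can be approximated arbitrarily well by a binary RBM with at most $2^n+1$ hidden units [21]. Replace the support law of each block by such an approximation. Independent RBMs together form an RBM, with constant visible units for the padding. Apply Lemma 3, with $k(N)$ slow enough that $n_{k(N)}=o(\ln N)$. ∎

For $M<K$ we must also model the values. The freedom to choose the unit distributions of a GRBM makes this possible with one hidden unit per visible unit.

**Lemma 4.** *For finite $\mathcal A\subset\mathbb R$, every strictly positive law $Q$ on $\mathcal A^n$ is a GRBM with $n$ hidden units.*

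*Proof.* Choose an orthonormal basis $\mathbf w_1,\dots,\mathbf w_n$ such that $t(\mathbf x)=\mathbf w_1^{\mathsf T}\mathbf x$ is injective on $\mathcal A^n$. Consider the linear system
$$
Q(\mathbf x)=\sum_{\mathbf x'\in\mathcal A^n}a_{\mathbf x'}e^{-\gamma(t(\mathbf x)-t(\mathbf x'))^2/2},\qquad\mathbf x\in\mathcal A^n .
$$
Its matrix tends to the identity as $\gamma\to\infty$, so it has a positive solution for large $\gamma$. With standard Gaussian $h_2,\dots,h_n$, we can rewrite it as
$$
Q(\mathbf x)=\prod_ie^{-\gamma x_i^2/2}\cdot\prod_{\mu\ge2}\mathbb Ee^{\sqrt\gamma\,h_\mu\mathbf w_\mu^{\mathsf T}\mathbf x}\cdot\sum_{\mathbf x'}a_{\mathbf x'}e^{-\gamma t(\mathbf x')^2/2}e^{\gamma t(\mathbf x')t(\mathbf x)} .
$$
This is a GRBM with $\mathbf W=\sqrt\gamma\,[\mathbf w_1,\dots,\mathbf w_n]$, whose first hidden unit takes the values $\sqrt\gamma\,t(\mathbf x')$. ∎

## V. Phase Diagram

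We begin with some facts for $G\sim\mathcal N(0,1)$, where $m_1(s)=1/(1+s)$. Let
$$
\Phi(u)=\mathbb E[G^2\,1\{G^2\le u\}],\qquad\ell=\ln\frac{1-p}{p},
$$
and let $\Lambda$ be a standard logistic variable.

Given $S=1$, we may write $Y_s=\sqrt{s(1+s)}\,Z$ with $Z$ standard Gaussian. Then $\mathbb E[G|Y_s,S=1]^2=\frac s{1+s}Z^2$, and the posterior log-odds of $S=0$ are $\ell+\frac12\ln(1+s)-\frac12sZ^2$. The law of total variance gives $g_p(s)=p\frac{s}{1+s}\mathbb E[Z^2\,\mathbb P(S=0|Y_s)\mid S=1]$, that is,
$$
g_p(s)=\frac{p\,s}{1+s}\,\psi_\ell(s),\qquad\psi_\ell(s)=\mathbb E\,\Phi\Big(\frac{2\ell+\ln(1+s)+2\Lambda}{s}\Big).\tag{11}
$$

For $u>0$ we have $\Phi'(u)=\sqrt{u/2\pi}\,e^{-u/2}$. Hence $\Phi(u)\le u^{3/2}$, and
$$
\frac{\Phi(u)}{u\Phi'(u)}=\int_0^1\sqrt v\,e^{u(1-v)/2}dv
$$
increases from $2/3$ to infinity. This has three consequences.

- **(P1)** $\Phi(u)/u^{3/2}$ is decreasing.
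- **(P2)** For $t\ge1$, the ratio $\Phi(u/t)/\Phi(u)$ is non-decreasing in $u$.
- **(P3)** $\Phi(u)/u$ increases up to the unique positive root $u_0\approx1.87$ of $u\Phi'(u)=\Phi(u)$, and then decreases.

From (P1) and $\mathbb E|\Lambda|<2$, we get for $\ell>0$
$$
1-\frac3\ell\le\frac{\psi_\ell(s)}{\Phi(2\ell/s)}\le\mathbb E\Big(1+\frac{\ln(1+s)+2|\Lambda|}{2\ell}\Big)^{3/2}.\tag{12}
$$

### A. On the oracle line

Let $D_G$ be the relative entropy of the law of $G$ with respect to $\mathcal N(0,1)$.

**Theorem 1.** *(a) Let $G\sim\mathcal N(0,1)$ and $\rho\in(0,1)$. The equation $s\,m_\rho(s)=\rho$ has a unique root $s_\rho$, and*
$$
h^*(\rho,\rho)=\frac12\int_0^{s_\rho}g_\rho(s)\,ds+\frac\rho2\ln\Big(1+\frac1{s_\rho}\Big).\tag{13}
$$
*This value is attained by binary RBM support priors and AMP.*

*(b) For every $G$ with a density and $\mathbb EG^2=1$,*
$$
h^*(\rho,\rho)\le\rho\big(\tfrac12+D_G\big).
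$$
*If the density is log-concave, then $h^*(\rho,\rho)/\rho\to\frac12+D_G$ as $\rho\to0$. Binary RBM support priors and AMP attain this limit.*

Part (b) includes truncated Gaussian values, as used in [8], after rescaling.

*Proof.* (a) Take $p=\rho$ in (11) and write $\psi=\psi_\ell$. Then
$$
\frac{s\,m_\rho(s)}\rho=1-\frac{1-s^2\psi(s)}{1+s}.\tag{14}
$$
By (P1), $s^{3/2}\Phi(a/s)$ is non-decreasing in both $s$ and $a$. Hence $s^{3/2}\psi(s)$ is non-decreasing, and $s^2\psi(s)$ increases strictly from $0$ to $\infty$. This gives the unique root $s_\rho$, and shows that
$$
\theta(s)=\min\{1,\,1/(s^2\psi(s))\}
$$
is non-increasing. For this $\theta$, the left side of (10) equals $\min\{m_\rho(s),\rho/s\}$. Proposition 1 therefore attains (9) at $\alpha=\rho$. Integrating $\rho/(s(1+s))$ beyond $s_\rho$ yields (13).

(b) Since $m_\rho\le\rho$, (9) bounds $h^*(\rho,\rho)/\rho$ by
$$
\frac12\int_0^\infty\big[\min\{1,1/s\}-m_1(s)\big]ds=\frac12+\lim_{s\to\infty}\Big[\frac12\ln(1+s)-I(G;sG+B_s)\Big].\tag{15}
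$$
The last bracket is the relative entropy of $G+Z/\sqrt s$ with respect to $\mathcal N(0,1+1/s)$. By data processing and lower semicontinuity, it tends to $D_G$.

For log-concave $G$, the posterior is $s$-strongly log-concave, so its variance is at most $1/s$ [22]. Thus $m_1'(s)=-\mathbb E[\operatorname{Var}(G|Y_s)^2]\ge-1/s^2$, where the identity is [19, Eq. (16)]. It follows that $1/s-m_1(s)$ is non-negative and non-increasing. The same is then true of
$$
\theta(s)=\min\Big\{1,\frac{1/s-m_1(s)}{1-m_1(s)}\Big\}.
$$
This $\theta$ satisfies (10) at $\alpha=\rho$, because $g_\rho\le\rho(1-m_1)$.

For fixed $s$, dominated convergence gives
$$
1-\frac{m_\rho(s)}\rho=\mathbb E\Big[\mathbb P(S=1|Y_s)\,\mathbb E[G|Y_s,S=1]^2\,\Big|\,S=1\Big]\to0\quad(\rho\to0).\tag{16}
$$
So $g_\rho/\rho\to1-m_1$. By Fatou's lemma, the entropy per non-zero in Proposition 1 tends to (15). ∎

For example, take Gaussian values and a support made of independent all-or-nothing blocks of length $n$. The threshold can be $\rho$ only if $n\ge2h_b(\rho)/\rho>2\ln(1/\rho)$.

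### B. Above the oracle line

**Theorem 2.** *Let $G\sim\mathcal N(0,1)$ and fix $r\ge1$. As $\rho\to0$,*
$$
\frac{h^*(\rho,r\rho)}\rho=\frac12+\frac{r-1}2\Big(\ln\ln\frac1\rho+c_0\Big)-\frac r2\ln r+o(1),\tag{17}
$$
*where $c_0=2+u_0+\ln(2/u_0)$. Binary RBM support priors and AMP attain this expansion.*

In this subsection, $o(1)$ refers to $\rho\to0$. We set
$$
L=\ln\frac{1-\rho}\rho,\qquad s_0=\frac{2L}{u_0},\qquad f(s)=\min\Big\{1,\frac rs\Big\}-\frac1{1+s}.
$$

For $r>1$, the bound (9) is not sharp. By (12), $m_\rho(s)$ stays above $r\rho/s$ until $s$ is of order $L^3$, which triples the leading term. The additional obstruction is that whatever the other coordinates reveal about $S_i$ at $s_0$ remains available at every larger $s$. The next lemma quantifies its effect.

**Lemma 5.** *For every $\varepsilon>0$, all sufficiently small $\rho$, and all $p\in[0,1]$,*
$$
\int_{s_0}^\infty g_p(s)\,ds\le(1+u_0+\varepsilon)\,s_0\,g_p(s_0)+\varepsilon(p+\rho).
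$$

*Proof.* Fubini's theorem and an integration by parts give
$$
\int_1^\infty\Phi(u/t)\,dt=u\,\mathbb P(G^2\le u)-\Phi(u),\qquad\mathbb P(G^2\le u)=\Phi(u)+2\Phi'(u).
$$
At $u=u_0$, these identities yield
$$
\int_1^\infty\frac{\Phi(u_0/t)}{\Phi(u_0)}\,dt=1+u_0.\tag{18}
$$
Choose $\delta>0$ so that the same integral at $u_1=(1+\delta)u_0$ is less than $1+u_0+\varepsilon$. The cases $p\in\{0,1\}$ are trivial. Otherwise, there are three ranges of $\ell=\ln\frac{1-p}p$.

If $\ell\ge(1+\delta)L$, then $p\le(2\rho)^{1+\delta}$, and $\int_0^\infty g_p=2h_b(p)=o(\rho)$.

If $\ell\le L^{1/4}$, then (11) and $\Phi(u)\le u^{3/2}$ give
$$
\int_{s_0}^\infty g_p\le p\int_{s_0}^\infty\mathbb E\big(2L^{1/4}+\ln(1+s)+2|\Lambda|\big)^{3/2}s^{-3/2}ds=p\cdot O(L^{-1/8}).
$$

In the remaining range, $2\ell/s_0\le u_1$. By (12) and (P2), uniformly in $\ell$,
$$
\frac{\int_{s_0}^\infty g_p}{s_0\,g_p(s_0)}\le(1+o(1))\int_1^\infty\frac{\Phi(u_1/t)}{\Phi(u_1)}\;\mathbb E\Big(1+\frac{\ln(1+s_0t)+2|\Lambda|}{2L^{1/4}}\Big)^{3/2}dt.
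$$
The expectation tends to one for each $t$. The integrand is $O(t^{-3/2}(1+\ln t)^{3/2})$, uniformly for large $L$. Dominated convergence and the choice of $\delta$ finish the proof. ∎

*Proof of Theorem 2.* Since $\int_0^{s_0}f=r+r\ln(s_0/r)-\ln(1+s_0)$, the claim (17) is equivalent to
$$
\frac{2h^*(\rho,r\rho)}\rho=\int_0^{s_0}f+(r-1)(1+u_0)+o(1).\tag{19}
$$

*Upper bound.* Take support priors with threshold at most $r\rho$, and let $R_N=E_N-\rho_Nm_1$. Lemma 1 and $E_N\le\rho_N$ give $\limsup_NR_N(s)\le\rho f(s)$.

Define the cavity probabilities
$$
\pi_i=\mathbb P\big(S_i=1\,\big|\,(Y_{s_0,j})_{j\ne i}\big),
$$
whose average mean is $\rho_N$. Given these observations, $x_i$ is Gauss-Bernoulli with parameter $\pi_i$, and its own noise is independent. For $s\ge s_0$, we may estimate $x_i$ from $\pi_i$ and $Y_{s,i}$. Therefore
$$
R_N(s)\le\frac1N\sum_i\mathbb E\,g_{\pi_i}(s),
$$
with equality at $s=s_0$. Apply Lemma 5 to each $\pi_i$ and use (8):
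$$
\frac{2H(\mathbf S)}N\le\int_0^{s_0}R_N+(1+u_0+\varepsilon)\,s_0R_N(s_0)+\varepsilon(\rho_N+\rho).
$$
Let $N\to\infty$ and divide by $\rho$. Since $s_0f(s_0)\to r-1$ and $\varepsilon$ is arbitrary, we obtain the upper bound in (19).

*Construction.* Put $A(s)=s\,\Phi(2L/s)$. By (P3), $A$ increases up to $s_0$ and then decreases, and $A(s_0)=s_0\Phi(u_0)$ is of order $L$. By (12), there is $\nu=O(\ln L/L)$ such that
$$
s\psi_L(s)\ge(1-\nu)A(s)\ \text{ for all }s,\qquad s\psi_L(s)\le(1+\nu)A(s)\ \text{ for }s\le L^2.
$$
For $s>L^2$, the bound $\Phi(u)\le u^{3/2}$ gives $s\psi_L(s)=O(\sqrt L)\le A(s_0)$. Define
$$
\theta(s)=\begin{cases}\min\Big\{1,\dfrac{r-1+r/s}{(1+\nu)A(s)}\Big\},&s\le s_0,\\[3mm] \dfrac{r-1}{(1+\nu)A(s_0)},&s>s_0.\end{cases}
$$
For small $\rho$, this function is non-increasing and takes values in $[0,1]$. It satisfies $\theta(s)\,s\psi_L(s)\le r-1+r/s$, which is (10) at $\alpha=r\rho$.

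It remains to evaluate the entropy. On $(0,s_0]$,
$$
\frac{\theta(s) g_\rho(s)}\rho\ge(1-2\nu)\frac{\min\{A(s),\,r-1+r/s\}}{1+s},\qquad f(s)=\frac{\min\{s,\,r-1+r/s\}}{1+s}.
$$
For $s\le2r$, we have $A(s)/s\to1$ uniformly. For $2r\le s\le s_0$, the two minima agree, because $A(s)\ge A(2r)\ge r$. Since $\nu\ln L\to0$, the interval $(0,s_0]$ contributes at least $\int_0^{s_0}f-o(1)$. Beyond $s_0$, (18) gives
$$
\int_{s_0}^\infty\frac{\theta g_\rho}\rho\ge(1-o(1))\frac{r-1}{s_0\Phi(u_0)}\int_{s_0}^\infty\Phi(2L/s)\,ds=(r-1)(1+u_0)-o(1).
$$
Proposition 1 now gives the lower bound in (19). ∎

### C. Below the oracle line

We now allow arbitrary dependence among the values, and measure the richness of a prior by $I_N(s)$. A sequence of priors has a *Gauss-Bernoulli histogram* if its expected fraction of non-zeros tends to $\rho$, and the law of a uniformly chosen coordinate tends in $W_2$ to $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$.

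**Theorem 3.** *Let $0<\alpha\le\rho<1$. Every sequence of priors with a Gauss-Bernoulli histogram and threshold at most $\alpha$ satisfies*
$$
\limsup_NI_N(s)\le\frac12\int_0^s\min\{m_\rho(t),\alpha/t\}\,dt\quad\text{for all }s>0.\tag{20}
$$
*There is one such sequence for which $I_N(s)$ converges to the right side for every $s$, and on which AMP achieves every rate above $\alpha$. It consists of GRBMs with at most $N$ hidden units, whose visible units take values in finite alphabets depending on $N$.*

*Proof.* Convergence in $W_2$ makes $\|\mathbf x\|^2/N$ uniformly integrable. Coordinatewise estimation gives $\limsup_NE_N\le m_\rho$. Lemma 1 and (2) then prove (20).

For the construction, let $\tilde e(s)=\min\{m_\rho(s),\rho/s\}$. The support-coded block family behind Theorem 1(a) realizes $\tilde e$. By (14), $s\tilde e(s)$ increases on $(0,s_\rho]$ and equals $\rho$ afterwards. Hence
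$$
\vartheta(s)=\min\Big\{1,\frac\alpha{s\tilde e(s)}\Big\}-\frac\alpha\rho
$$
is non-increasing, lies in $[0,1-\alpha/\rho]$, and vanishes for $s\ge s_\rho$.

Next, apply Lemma 2 with $U=X$ a finite quantization of the Gauss-Bernoulli variable which preserves the event $\{X=0\}$. Refining the quantization and using semicontinuity, we obtain value-coded families which realize $m_\rho(s)1\{s\le\tau\}$.

Use the support-coded family on a fraction $\alpha/\rho$ of the coordinates. On the rest, mix value-coded families according to step approximations of $\vartheta$ from below, as in Proposition 1. Since $m_\rho=\tilde e$ wherever $\vartheta>0$, the resulting family realizes
$$
(\alpha/\rho)\,\tilde e+\vartheta\,m_\rho=\min\{m_\rho,\alpha/s\}.
$$
Every group has the required limiting histogram.

Finally, quantize each block finely, preserving its support, and mix its law with a small multiple of the uniform law on the resulting $\mathcal A^n$. This is an arbitrarily small perturbation, and by Lemma 4 the result is a GRBM. Lemma 3 gives the claim about AMP. The lower bound on $I_N(s)$ extends from rational to real $s$ by monotonicity. ∎

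For $s\ge\alpha/\rho$, the right side of (20) is at most
$$
\frac\alpha2\ln\frac{\rho s}\alpha+\frac\alpha2 .
$$
By (16), this is asymptotically exact as $\rho\to0$ with $\alpha/\rho$ and $s$ fixed. An isotropic Gaussian signal of the same energy on a single $M$-dimensional subspace carries $\frac\alpha2\ln(1+\rho s/\alpha)$ nats per coordinate. Non-linear modeling can thus add at most half a nat per measurement to a linear model. Sparse GRBMs collect all of it, in the limit $\rho\to0$ followed by $s\to\infty$.

## VI. Conclusion

In this work, we determined how rich a structured prior can be when an i.i.d. Gaussian matrix is accessed through a bounded number of products. For zero-mean Gaussian values, the oracle line admits at most half a nat of support entropy per non-zero, whatever the architecture, training method or inner inference. In the sparse limit, a constant-factor increase in $M$ raises this allowance only to order $\ln\ln(N/K)$. Boltzmann machines attain these limits, as well as the corresponding limit for $M<K$, so no other family of generative models can improve on them in this setting.

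The bounds are asymptotic, and they do not cover algorithms with unrestricted access to the matrix. The constructions use long blocks whose inference cost we have not optimized. It remains open whether an RBM with the weak, dense couplings assumed by the TAP approximation can approach the same limits.
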